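# When is the representer span enough for Hawkes processes with inhibition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the kernel estimator of Bonnet and Sangnier for multivariate Hawkes processes with a ReLU link. That estimator seeks each interaction function in a finite-dimensional subspace of a reproducing kernel Hilbert space (RKHS), built from the lags between observed events. Since strong inhibition prevents some lags from occurring, we ask whether this subspace is large enough. For a class of stationary kernels containing the usual ones, we prove that norm-constrained maximum likelihood in the subspace is consistent for every regular network if and only if the RKHS is quasi-analytic. With the Gaussian kernel, the restriction moves the penalized solution by at most $e^{-cT\log T}$ at horizon $T$, and $O(\log T)$ coefficients give a nearly parametric rate. With any Matérn kernel, there is a well-specified network of three neurons on which every bounded estimator in the subspace is inconsistent. With damped cosine kernels, an error can persist even without a bound on the norm.

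## 1 Introduction

Hawkes processes (Hawkes, 1971) describe events whose rate depends on the past through interaction functions. In the nonlinear version (Brémaud and Massoulié, 1996), these functions may be negative, and the ReLU link lets the rate vanish altogether. This is a natural way to model the refractory period of a neuron.

Bonnet and Sangnier (2024) estimate the interaction functions in an RKHS by means of three approximations. They smooth the ReLU, they replace the compensator by a Riemann sum, and they restrict each function to a finite-dimensional space, which we call the *representer span*. They bound the cost of the first two approximations. The third rests on a representer theorem for a surrogate likelihood, in which the ReLU is removed from the compensator. To our knowledge, its cost for the criterion that is actually minimized has not been studied.

There is a reason for doubt. The surrogate differs from the likelihood exactly where the intensity is rectified, and no event occurs there. Apart from one averaged element, the span is made of kernel functions centred at lags between events, so none of them is centred inside an absolute refractory period. Can a space built from the spikes describe the silences?

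We show that the answer depends on one property of the kernel: whether a nonzero function of the RKHS can vanish on an interval (Proposition 5). If none can, the restriction is harmless however strong the inhibition. Otherwise, it can cost an amount of log-likelihood proportional to the horizon, whatever the bound on the norm. The Gaussian kernel used by Bonnet and Sangnier is of the first kind, and all Matérn kernels are of the second.

## 2 Related work

Representer theorems for point processes have to accommodate the integral in the criterion. Hansen (2010) obtained one for linear filters in Sobolev spaces with an affine link, with a span of the same form as the one studied here. Flaxman et al. (2017) treated Poisson processes, and Kim and Iwata (2026) treated least squares for linear Hawkes processes. For the ReLU link, the surrogate likelihood is due to Lemonnier and Vayatis (2014). Mummalaneni and Jain (2026) keep the rectified likelihood and use random features.

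On the statistical side, Sulem et al. (2024) proved posterior concentration rates using the renewal structure of Costa et al. (2020). For the ReLU link, they assume that a single event cannot cancel the baseline, which excludes the silent lags that matter here. We use the same renewal structure, and we control likelihoods by the martingale method of van de Geer (1995).

The representer span resembles a Nyström space. Guarantees such as those of Rudi et al. (2015) draw the landmarks from the design on which the loss is computed. Here the loss involves all lags, while the landmarks may avoid an interval. The relevant literature is therefore that of extrapolation by kernels. Vazquez and Bect (2009) studied when the kriging variance vanishes away from the design. Yarotsky (2013) proved that it does for analytic kernels, at speed $e^{-cn\log n}$ for $n$ point evaluations and the Gaussian kernel; see also Karvonen and Oates (2026). The spectral criterion for unique continuation is due to Levinson (1940), and Karvonen (2021) applied such criteria to RKHSs.

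These results suggest our positive statements, although our features are sums over several lags rather than point evaluations. They do not give the converse. On silent lags the fitted function only has to be *negative enough*, and the estimator has an offset and an averaged element with which to push it down. Failure of extrapolation is thus not enough for inconsistency. Our main contribution is a construction showing that these directions cannot always compensate. Proofs are given in Appendices A to D.

## 3 Inference in the representer span

Let $k(x,y)=\int e^{i\xi(x-y)}S(\xi)\,d\xi$, where $S\ge0$ is even, integrable and nonzero, and let $\kappa^2=k(0,0)$. Its RKHS $\mathcal H$ consists of the real functions $\int e^{i\xi x}\phi(\xi)S(\xi)\,d\xi$, with norm $\|\phi\|_{L^2(S)}$. These functions are continuous and vanish at infinity, and $\mathcal H$ is invariant under translation and reflection. We fix a memory $A>0$. For a function, $\|\cdot\|_\infty$ is the supremum over $[0,A]$.

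For $\theta=(\mu,h,b)\in\Theta^+=\mathbb R_+^d\times\mathcal H^{d^2}\times\mathbb R^{d^2}$, put $g_{j\ell}=h_{j\ell}+b_{j\ell}$ and $\|h\|^2=\sum_{j,\ell}\|h_{j\ell}\|_{\mathcal H}^2$. The intensities are
$$
\lambda^{(j)}_\theta(t)=\Big(\mu_j+\sum_{\ell=1}^d\sum_{v}g_{j\ell}\big(t-T_v^{(\ell)}\big)\mathbf 1_{0<t-T_v^{(\ell)}\le A}\Big)_+ .
$$
The events $T_v^{(\ell)}$ come from the process with parameter $\theta^*\in\Theta^+$, started from an empty history. We write $N_T^{(\ell)}$ for the number of events of type $\ell$ in $[0,T)$, and $N_T$ for the total. The negative log-likelihood is
$$
L(\theta)=\sum_{j=1}^d\Big[\int_0^T\lambda_\theta^{(j)}(t)\,dt-\sum_{u\le N_T^{(j)}}\log\lambda_\theta^{(j)}\big(T_u^{(j)}\big)\Big].
$$
Its approximation $L_{M,\omega}$ uses the link $\omega^{-1}\log(1+e^{\omega x})$ and a Riemann sum with $M$ equally spaced nodes.

The representer span $\mathcal V_{j\ell}$ is generated by
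$$
r_\ell=\sum_{v\le N_T^{(\ell)}}\int_0^{\min(A,\,T-T_v^{(\ell)})}k(\cdot,x)\,dx
\quad\text{and}\quad
q_{uj\ell}=\sum_v k\big(\cdot,T_u^{(j)}-T_v^{(\ell)}\big)\mathbf 1_{0<T_u^{(j)}-T_v^{(\ell)}\le A},
$$
for $u\le N_T^{(j)}$. Let $\Theta_\parallel^+$ be the set of parameters with $h_{j\ell}\in\mathcal V_{j\ell}$ for all $j,\ell$. Bonnet and Sangnier state their guarantees on
$$
\Omega=\{\theta\in\Theta^+:\|\mu\|_\infty\le B,\ \|b\|_\infty\le B,\ \|h\|\le C\}.
$$
We study any $\hat\theta_T\in\arg\min_{\Omega\cap\Theta_\parallel^+}L$, and the cost of the restriction, $\Delta_T=L(\hat\theta_T)-\inf_\Omega L$. We call the bounds *admissible* if $C\ge\|h^*\|$ and $B\ge\max(\|\mu^*\|_\infty,\|b^*\|_\infty+\kappa\|h^*\|)$.

Since $\theta^*$ need not be identifiable, we measure errors on the intensities:
$$
D_T(\theta)=\frac1T\sum_{j=1}^d\int_0^T\Big(\sqrt{\lambda_\theta^{(j)}}-\sqrt{\lambda_{\theta^*}^{(j)}}\Big)^2dt .
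$$

Let $R_1<R_2<\dots$ be the times at which exactly $A$ has elapsed since the latest event. They cut the process into independent, identically distributed cycles. We call $\theta^*$ *regular* if all $\mu_j^*>0$, $\mathbb ER_1<\infty$ and $\mathbb EN_{R_1}<\infty$, and we assume this throughout. In particular, $N_T/T$ converges almost surely. Regularity holds under the usual subcriticality conditions on the positive parts of the $g^*_{j\ell}$ (Costa et al., 2020; Sulem et al., 2024). It also holds when the intensities are bounded, since each event then ends its cycle with conditional probability bounded below.

An open interval $I\subset(0,A)$ is *silent* for $(j,\ell)$ if, almost surely, no event of type $j$ follows an event of type $\ell$ with a lag in $I$. The pair $(j,\ell)$ is *active* if $(0,A)$ is not silent.

### 3.1 Cost of a restriction

For finite-dimensional spaces $\mathcal U_{j\ell}\subset\mathcal H$, possibly depending on the data, define
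$$
\varepsilon(\mathcal U)=\max_{(j,\ell)\text{ active}}\ \sup_{x\in[0,A]}\operatorname{dist}\big(k(\cdot,x),\mathcal U_{j\ell}\big),
$$
with $\max\emptyset=0$, and let $\varepsilon_T=\varepsilon(\mathcal V)$. By duality, the inner supremum equals $\sup\{\|f\|_\infty: f\perp\mathcal U_{j\ell},\ \|f\|_{\mathcal H}\le1\}$.

**Proposition 1 (Cost of a restriction).** *Let $(\Gamma,A')$ be $(L,A)$ or $(L_{M,\omega},A+T/M)$, and let $E=2\sqrt d\,A'N_T\,\varepsilon(\mathcal U)$. For $\theta\in\Theta^+$, let $h'_{j\ell}$ be the orthogonal projection of $h_{j\ell}$ on $\mathcal U_{j\ell}$. Almost surely, for every $\theta$ there is $b'$ with $\|b'-b\|_\infty\le\kappa\|h\|$ and*
$$
\Gamma(\mu,h',b')\le\Gamma(\theta)+E\,\|h-h'\|.
$$
*For $\eta>0$, the restriction $h_{j\ell}\in\mathcal U_{j\ell}$ therefore raises the infimum of $\Gamma+\frac\eta2\|h\|^2$ over $\Theta^+$ by at most $E^2/(2\eta)$. If both infima are attained, the functional parts of the two minimizers are at distance at most $E/\eta$.*

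### 3.2 Quasi-analytic kernels

We call $k$ *quasi-analytic* if no nonzero function of $\mathcal H$ vanishes on a nonempty open interval.

**Proposition 2 (Consistency).** *Assume that $k$ is quasi-analytic. Then $\varepsilon_T\to0$ almost surely. For all admissible bounds, $\Delta_T/T\to0$ and $D_T(\hat\theta_T)\to0$ almost surely.*

*The same conclusions hold for any kernel with $\int\xi^2S<\infty$, provided that no active pair has a silent interval.*

**Proposition 3 (Gaussian kernel).** *Let $k(x,y)=e^{-\gamma(x-y)^2}$. There is $c>0$ such that, almost surely,*
$$
\varepsilon_T\le e^{-cT\log T}\quad\text{for all large }T.
$$
*For all admissible bounds, $D_T(\hat\theta_T)=O_{\mathbb P}(\log^2T/T)$. This rate still holds if each $\mathcal V_{j\ell}$ is replaced by the span of the $q_{uj\ell}$ with $T_u^{(j)}<\log T$.*

By Proposition 1, for fixed $\eta$ and any $M$ and $\omega$, the restriction changes the penalized solution of Bonnet and Sangnier by a superexponentially small amount. The bound on $\varepsilon_T$ uses only regularity and the continuity of the true interaction functions, so it also covers misspecified models. The last assertion reduces the number of coefficients from order $T$ to order $\log T$.

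### 3.3 Other kernels

For the converse we use the following condition, which the Gaussian, Cauchy and all Matérn kernels satisfy.

**(K)** Either $\int\xi^2S(\xi)\,d\xi<\infty$, or $S(\xi)\asymp(1+\xi^2)^{-s}$ for some $s\in(1/2,3/2]$.

**Proposition 4 (Inconsistency).** *Assume that $k$ satisfies (K) and is not quasi-analytic. There is a regular $\theta^*\in\Theta^+$, with $d=3$, such that for all $B,C>0$ there is $c>0$ for which, almost surely,*
$$
\limsup_{T\to\infty}\ \inf_{\theta\in\Omega\cap\Theta_\parallel^+}D_T(\theta)\ge c .
$$
*If $\theta^*\in\Omega$, then also $\limsup\Delta_T/T\ge c/2$, whereas the minimizers of $L$ over $\Omega$ satisfy $D_T\to0$. If $\mathcal H$ contains a nonzero compactly supported function, as it does for Matérn kernels, both upper limits can be replaced by lower limits.*

One network works for all bounds. The statement concerns every point of $\Omega\cap\Theta_\parallel^+$, so changing $M$ or $\omega$, or using least squares, does not help. In this network, one neuron excites a target, and a second one inhibits it just enough to cancel the excitation at short lags. The target never fires at those lags, and no function in the limiting span is both correct at the other lags and negative enough at these.

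Combining the two directions gives our main result.

**Proposition 5 (Characterization).** *Under (K), the following are equivalent:*

1. *the kernel $k$ is quasi-analytic;*
2. *for every $d$, every regular $\theta^*$ and all admissible bounds, $D_T(\hat\theta_T)\to0$ almost surely;*
3. *for every $d$ and every regular $\theta^*$, there are bounds $B,C$ such that $\inf_{\Omega\cap\Theta_\parallel^+}D_T\to0$ almost surely.*

*If $S$ is also bounded and nonincreasing on $\mathbb R_+$, they are equivalent to*
$$
\int_1^\infty\frac{\log S(\xi)}{\xi^2}\,d\xi=-\infty .
$$

One may hope to escape Proposition 4 by letting the norm diverge. The next result shows that this is not always possible. It concerns the damped cosine kernel $k(x,y)=e^{-\gamma|x-y|}\cos\beta(x-y)$. For every $\beta$, its RKHS is the Sobolev space $H^1(\mathbb R)$ with an equivalent norm.

**Proposition 6 (Failure without a norm constraint).** *Fix $\gamma,w>0$ and $x_-<x_+$. Assume that both components of $G=(x_--2w,x_-)\cup(x_+,x_++2w)\subset(0,A)$ are silent for $(j,\ell)$, and that $\psi^*=\mu_j^*+g_{j\ell}^*$ is positive on $(x_-,x_+)$. For every large enough $\beta$, there is $c>0$ with the following property. Almost surely, whenever $(T-A,T)$ contains no event of type $\ell$, every $\theta\in\Theta_\parallel^+$ satisfies*
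$$
\int_{x_-}^{x_+}|\psi-\psi^*|+\int_G\psi_+\ge c,\qquad\text{where }\psi=\mu_j+g_{j\ell}.
$$

Whatever its tuning, the estimator thus either misestimates the response to a spike on $(x_-,x_+)$ or predicts spikes at silent lags. By the renewal structure, the horizons concerned have positive density. The assumptions hold, for instance, for a single neuron with $g^*\le0$, $g^*\le-\mu^*$ on $G$, and $g^*>-\mu^*$ on $(x_-,x_+)$.

## 4 Discussion

Within the class (K), the representer span is sufficient for all regular networks exactly when the kernel is quasi-analytic. For other kernels, Proposition 1 provides a repair. Add to each span the $P$ functions $k(\cdot,(p-\frac12)A/P)$, $1\le p\le P$. Then $\varepsilon\to0$ as $P\to\infty$, with $\varepsilon^2\le L_kA/P$ for an $L_k$-Lipschitz kernel, and the proof of Proposition 2 gives consistency whenever $P\to\infty$.

Two questions remain. For Matérn kernels, Proposition 4 shows that a consistent estimator in the span may have to leave every bounded set, but we do not determine what a penalized estimator with a diverging norm achieves. For the Gaussian kernel, Proposition 3 concerns exact arithmetic. Extrapolation is ill-conditioned, and we have not examined numerically how much of it survives in finite precision.

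## A Proof of Proposition 1

Write $\varepsilon=\varepsilon(\mathcal U)\le\kappa$ and $n_{j\ell}=\|h_{j\ell}-h'_{j\ell}\|_{\mathcal H}$. For an active pair, $\|h_{j\ell}-h'_{j\ell}\|_\infty\le\varepsilon n_{j\ell}$. We set $b'_{j\ell}=b_{j\ell}+\varepsilon n_{j\ell}$, so that
$$
g_{j\ell}\le g'_{j\ell}\le g_{j\ell}+2\varepsilon n_{j\ell}\quad\text{on }[0,A].
$$
For an inactive pair, we set $b'_{j\ell}=b_{j\ell}-\kappa n_{j\ell}$, so that $g'_{j\ell}\le g_{j\ell}$.

Almost surely, an inactive pair $(j,\ell)$ does not contribute to the intensity at any event of type $j$. Both links are nondecreasing, so the intensities inside the logarithms do not decrease. Both links are also 1-Lipschitz, so each event of type $\ell$ raises the $j$-th integral by at most $2A\varepsilon n_{j\ell}$. For the Riemann sum, $A$ becomes $A'$, because a window of length $A$ contains at most $AM/T+1$ nodes. Hence $\Gamma$ increases by at most
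$$
2A'\varepsilon\sum_{j,\ell}N_T^{(\ell)}n_{j\ell}\le E\|h-h'\|.
$$

By Pythagoras, the penalized criterion increases by at most $E\|h-h'\|-\frac\eta2\|h-h'\|^2\le E^2/(2\eta)$. Finally, both links are convex and log-concave, so $\Gamma$ is convex. If $\bar\theta$ is an unrestricted minimizer, the penalized criterion at any $\theta$ therefore exceeds its minimum by at least $\frac\eta2\|h-\bar h\|^2$. This gives the last assertion. ∎

## B Proofs of Propositions 2 and 3

**Lemma 7.** *Let $I$ be an open interval that is not silent for $(j,\ell)$. There are $m\ge1$, $c>0$, nonempty open intervals $I_1\subset I$ and $I_2,\dots,I_m\subset(0,A)$, and, on an extension of the probability space, independent vectors $a^1,a^2,\dots$ uniform on $I_1\times\dots\times I_m$, with the following property. Almost surely, for all large $T$ and all $n\le cT$, the function $\sum_{i=1}^mk(\cdot,a_i^n)$ is one of the $q_{uj\ell}$, $u\le N_T^{(j)}$.*

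*Proof.* A cycle with types $j_1,\dots,j_n$ and times $t_1<\dots<t_n$, with successive gaps less than $A$, has density
$$
\prod_{v=1}^n\lambda_{\theta^*}^{(j_v)}(t_v)\ \exp\Big(-\sum_{i=1}^d\int_0^{t_n+A}\lambda_{\theta^*}^{(i)}\Big).
$$
This density is continuous on the open set of full measure where no difference of times equals $A$. Since $I$ is not silent, the density is positive at a point of that set where some event $t_u$ of type $j$ follows an event of type $\ell$ with a lag in $I$.

Let $m$ be the number of events of type $\ell$ in $(t_u-A,t_u)$. Replace their times by their lags to $t_u$, listing first a lag in $I$. In these coordinates, the density is bounded below on a small box, on which the same $m$ events stay in the window. The law of a cycle is thus a mixture, one component of which is uniform on this box. Mark the cycles drawn from that component, and let $a^n$ be the lags in the $n$-th marked cycle. By the law of large numbers, the number of marked cycles completed by time $T$ grows linearly. ∎

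Let $\varrho(\theta,\theta')=\max(\|\mu-\mu'\|_\infty,\max_{j,\ell}\|g_{j\ell}-g'_{j\ell}\|_\infty)$. We have
$$
\sum_j\int_0^T\Big(\sqrt{\lambda^{(j)}_\theta}-\sqrt{\lambda^{(j)}_{\theta'}}\Big)^2\le\sum_j\int_0^T\big|\lambda_\theta^{(j)}-\lambda_{\theta'}^{(j)}\big|\le d\,(T+AN_T)\,\varrho(\theta,\theta').\tag{1}
$$
Balls of $\mathcal H$ are bounded and equicontinuous, so the covering number $\mathcal N(\epsilon)$ of $\Omega$ for $\varrho$ is finite. The next lemma is a simple instance of the method of van de Geer (1995).

**Lemma 8.** *For $\epsilon,z>0$, with probability at least $1-e^{-z}$, for all $T$ and all $\theta\in\Omega$,*
$$
TD_T(\theta)\le2\big(L(\theta)-L(\theta^*)\big)+4\log\mathcal N(\epsilon)+4z+8d\epsilon(T+AN_T).
$$
*Consequently, almost surely and uniformly over $\theta\in\Omega$,*
$$
TD_T(\theta)\le2\big(L(\theta)-L(\theta^*)\big)+o(T).\tag{2}
$$

*Proof.* Take an $\epsilon$-net of $\Omega$, and add $\epsilon$ to all baselines and offsets of its elements. For each resulting $\theta'$, the process
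$$
\exp\Big\{\tfrac12\big(L(\theta^*)-L(\theta')+TD_T(\theta')\big)\Big\}
=\prod_j\Big[e^{-\int_0^T\big(\sqrt{\lambda^{(j)}_{\theta'}\lambda^{(j)}_{\theta^*}}-\lambda^{(j)}_{\theta^*}\big)}\prod_{u\le N_T^{(j)}}\sqrt{\lambda_{\theta'}^{(j)}/\lambda_{\theta^*}^{(j)}}\,\big(T_u^{(j)}\big)\Big]
$$
is the left-continuous version of a nonnegative exponential local martingale. By Ville's inequality and a union bound, with probability at least $1-e^{-z}$, for all $T$ and all these $\theta'$,
$$
TD_T(\theta')\le L(\theta')-L(\theta^*)+2\log\mathcal N(\epsilon)+2z.
$$
Each $\theta\in\Omega$ has such a $\theta'$ with $\lambda_{\theta'}\ge\lambda_\theta$ and $\varrho(\theta,\theta')\le2\epsilon$. Put $V=2d\epsilon(T+AN_T)$. By (1), $L(\theta')\le L(\theta)+V$ and $TD_T(\theta)\le2TD_T(\theta')+2V$. This proves the first claim. For (2), divide by $T$ and let $T\to\infty$, then $z\to\infty$, then $\epsilon\to0$. ∎

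### Proof of Proposition 2

Fix an active pair, and let $f\in\mathcal H$ be orthogonal to all the $q_{uj\ell}$, $u\ge1$. The vectors of Lemma 7 are almost surely dense in their box. Hence $\sum_if(a_i)=0$ on the whole box, and $f$ is constant on $I_1$.

Suppose that $k$ is quasi-analytic. For small $t$, the function $f(\cdot+t)-f\in\mathcal H$ vanishes on an interval, so it is zero. Thus $f$ is constant, and it is zero because it vanishes at infinity.

Under the alternative assumption, $f$ is $C^1$, and Lemma 7 applies to every subinterval of $(0,A)$ with rational endpoints. So $f'$ vanishes on a dense subset of $[0,A]$, and $f$ is constant on $[0,A]$. The constant is zero because $\sum_if(a_i)=0$.

In both cases, $k(\cdot,x)$ lies in the closed span of the $q_{uj\ell}$ for every $x\in[0,A]$. Its distance to the span of the first $n$ of them is continuous in $x$ and decreases to zero. Dini's theorem gives $\varepsilon_T\to0$.

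For admissible bounds, Proposition 1 maps $\theta^*$ to a point of $\Omega\cap\Theta_\parallel^+$. Therefore
$$
L(\hat\theta_T)\le L(\theta^*)+2\sqrt d\,ACN_T\,\varepsilon_T.\tag{3}
$$
With (2), this gives $D_T(\hat\theta_T)\to0$. Inequality (2) also gives $\inf_\Omega L\ge L(\theta^*)-o(T)$, hence $\Delta_T=o(T)$. ∎

### Proof of Proposition 3

We use two published results.

- (Remez, 1936.) If $p$ is a polynomial of degree at most $K$ and $J\subset[0,A]$ has positive measure, then $\|p\|_\infty\le(4A/|J|)^K\sup_J|p|$.
- (Blumer et al., 1989.) Consider a suitably measurable class of sets of VC dimension at most $K$, and $n\ge\max(K,32)$ independent points with a common law. The probability that some set of mass greater than $1/4$ contains none of the points is at most $2(2en/K)^K2^{-n/8}$.

Fix an active pair and apply Lemma 7. Put $\Phi_p(a)=\sum_{i\le m}p(a_i)$ and $\tau=\frac14\big(|I_1|/(8A)\big)^K$.

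Let $p$ have degree less than $K$ and $\|p\|_\infty=1$. Fix $a_2,\dots,a_m$, and let $y=\sum_{i\ge2}p(a_i)$. Since $my=\sum_{i\ge2}(p(a_i)+y)$, we have $|y|\le\|p+y\|_\infty$, and hence $\|p+y\|_\infty\ge1/2$. By the Remez inequality, the set $\{x\in I_1:|p(x)+y|<\tau\}$ has measure less than $|I_1|/2$. It follows that one of the sets $\{\Phi_p\ge\tau\}$ and $\{\Phi_{-p}\ge\tau\}$ has probability greater than $1/4$.

The sets $\{\Phi_p\ge\tau\}=\{\Phi_{p-\tau/m}\ge0\}$ are nonnegativity sets of a vector space of continuous functions of dimension at most $K$. Their VC dimension is thus at most $K$. For $K=\lfloor n/100\rfloor$, the bound of Blumer et al. is summable in $n$. So almost surely, for all large $n$ and all $p$ of degree less than $K$,
$$
\tau\|p\|_\infty\le\max_{v\le n}|\Phi_p(a^v)|.\tag{4}
$$

For the Gaussian kernel, $\int\xi^{2K}S=(2\gamma)^K(2K-1)!!\le(4\gamma)^KK!$. By Cauchy–Schwarz and Taylor's formula, any $f$ with $\|f\|_{\mathcal H}\le1$ has a Taylor polynomial $p$ of degree less than $K$ with
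$$
\|f-p\|_\infty\le s_K:=(4\gamma A^2)^{K/2}/\sqrt{K!}.
$$
If $f$ is orthogonal to the $q_{uj\ell}$, $u\le N_T^{(j)}$, then $|\Phi_p(a^v)|\le ms_K$ for $v\le n=\lfloor cT\rfloor$. By (4),
$$
\|f\|_\infty\le(1+m/\tau)s_K=\exp\big(-\tfrac12K\log K+O(K)\big).
$$
This proves the bound on $\varepsilon_T$.

Now take $K=\lceil\log T\rceil$, so that $s_K=o(1/T)$. Covering a bounded set of polynomials of degree less than $K$ gives $\log\mathcal N(1/T)=O(\log^2T)$. Lemma 8 with $\epsilon=1/T$, together with (3), gives the rate. For the smaller spaces, the argument above at horizon $\log T$ gives $\varepsilon\le\exp(-c\log T\log\log T)=o(1/T)$, so the error term in (3) still tends to zero. ∎

## C Proofs of Propositions 4 and 5

Let $\tilde{\mathcal H}=\mathcal H\oplus\mathbb R$ be the separable Hilbert space of the functions $h+b$, with squared norm $\|h\|_{\mathcal H}^2+b^2$. Let $r=\int_0^Ak(\cdot,x)\,dx$.

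**Lemma 9.** *Under the assumptions of Proposition 4, there are $\delta\in(0,A)$ and $p\in\tilde{\mathcal H}$ with the following properties, where $\mathcal W$ is the closed span in $\mathcal H$ of $\{k(\cdot,x):x\in[\delta,A]\}$.*

*(a) The function $p$ is positive on $[0,A]$ and nonincreasing on $[0,\delta]$, and $p<p(\delta)=p(A)$ on $(\delta,A)$.*

*(b) No $g\in\mathcal W+\operatorname{span}\{r,1\}$ satisfies both $g=p$ on $[\delta,A]$ and $g\ge p$ on $[0,\delta]$.*

*Proof.* **Choice of $\delta$.** Some nonzero $f_0\in\mathcal H$ vanishes on an interval. After translating and reflecting, we may assume that $f_0=0$ on $[0,w]$, with $0<w<A$, and that $f_0$ is nonzero at negative points arbitrarily close to $0$.

For $x\in(0,A)$, let $Q_x$ be the orthogonal projection of $\tilde{\mathcal H}$ on
$$
\mathcal Z_x=\{f\in\tilde{\mathcal H}:f=0\text{ on }[x,A]\}.
$$
These spaces increase with $x$. For $f$ in a countable dense set, the monotone functions $x\mapsto\|Q_xf\|$ have countably many discontinuities in all. Choose $\delta\in(A-w,A)$ outside them. Since $\|Q_\delta f-Q_xf\|^2=\|Q_\delta f\|^2-\|Q_xf\|^2$ for $x<\delta$, we have $Q_x\to Q_\delta$ strongly as $x\uparrow\delta$.

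Let $\sigma(x)=\sup\{f(x):f\in\mathcal Z_\delta,\ \|f\|\le1\}$. Since $f_0(\cdot-\delta)\in\mathcal Z_\delta$, there are points $x<\delta$ arbitrarily close to $\delta$ with $\sigma(x)>0$. For each fixed $f\in\mathcal Z_\delta$, the identity $Q_xf(x)=0$ gives
$$
|f(x)|\le\sigma(x)\|f-Q_xf\|=o(\sigma(x))\quad\text{as }x\uparrow\delta.\tag{5}
$$

**Peak functions.** We claim that there are $c_0,\Lambda>0$ such that, for $x<\delta$ close to $\delta$ with $\sigma(x)>0$, some $e_x\in\mathcal Z_\delta$ satisfies
$$
\|e_x\|\le1,\qquad e_x(x)\ge c_0\sigma(x),\qquad e_x(z)-e_x(y)\le\Lambda(z-y)\ \text{ for }0\le y\le z\le\delta.\tag{6}
$$
If $\int\xi^2S<\infty$, the unit ball is uniformly Lipschitz, and we take the function that attains $\sigma(x)$.

In the other case of (K), $\mathcal H=H^s(\mathbb R)$ with equivalent norms. Put $t=\delta-x\le A-\delta$. For $f\in\mathcal Z_\delta$ we have $f(x)=f(\delta-t)-2f(\delta)+f(\delta+t)$, so
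$$
\sigma(x)^2\le\int(2-2\cos t\xi)^2S(\xi)\,d\xi=O(t^{2s-1}).
$$
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. The function $y\mapsto\chi((y-\delta)/t)-\chi(y/t)$ is supported in $[-t,\delta]$, is nonincreasing on $[0,\delta]$, and equals $1$ at $x$. Its $L^2$ norm is bounded, and its Fourier transform is bounded in modulus by $2|\widehat{\chi'}(t\xi)|/|\xi|$. As $s>1/2$, its squared $H^s$ norm is $O(t^{1-2s})$. Normalizing it gives (6).

**A convex profile.** The smooth functions of $\mathcal H$ obtained from bounded, compactly supported $\phi$ are dense in $C^2[0,A]$. Indeed, if a continuous functional $U$ annihilates them, the entire function $\xi\mapsto U(e^{i\xi\cdot})$ vanishes almost everywhere on $\{S>0\}$. It is then zero, so $U$ annihilates all polynomials and $U=0$.

A convex combination of approximations of $x^2$ and $(x-A)^2$ therefore gives $p_0\in\mathcal H$ with $p_0''>0$ on $[0,A]$ and $p_0(\delta)=p_0(A)$. In particular, $p_0'<0$ on $[0,\delta]$ and $p_0<p_0(A)$ on $(\delta,A)$.

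**The perturbation.** An element of $\mathcal W$ that vanishes on $[\delta,A]$ is orthogonal to $\mathcal W$, hence zero. So
$$
\mathcal E=\big(\mathcal W+\operatorname{span}\{r,1,p_0\}\big)\cap\mathcal Z_\delta
$$
has dimension at most three. Let $\bar e$ be the sum of the absolute values of the functions in a basis of $\mathcal E$. Choose $\zeta\in(0,1)$ with
$$
\frac{\zeta}{1-\zeta}\le\min\Big(\frac{c_0}4,\ \frac1\Lambda\min_{[0,\delta]}|p_0'|\Big).
$$
By (5), we can choose inductively $x_n\uparrow\delta$ with $\sigma(x_n)>0$ and
$$
n\,\bar e(x_n)+\Big|\sum_{i<n}\zeta^ie_{x_i}(x_n)\Big|\le\frac{c_0}2\,\zeta^n\sigma(x_n).
$$
Let $f=\sum_{n\ge1}\zeta^ne_{x_n}\in\mathcal Z_\delta$. At $x_n$, the $n$-th term is at least $c_0\zeta^n\sigma(x_n)$, and the later terms add up to at most $\frac{c_0}4\zeta^n\sigma(x_n)$ in absolute value. Hence $f(x_n)>n\,\bar e(x_n)$ for all $n$. No element of $\mathcal E$ is therefore at least $f$ on $[0,\delta]$.

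Set $p=p_0+f+b_0$, where the constant $b_0$ makes $p$ positive on $[0,A]$. Property (a) follows from (6), the choice of $\zeta$, and $f=0$ on $[\delta,A]$. If $g$ contradicted (b), then $g-p_0-b_0$ would belong to $\mathcal E$ and be at least $f$ on $[0,\delta]$. ∎

### Proof of Proposition 4

**The network.** Take $\mu^*=(1,1,1)$ and
$$
g^*_{11}=g^*_{12}=g^*_{22}=-1,\qquad g_{31}^*=p,\qquad g_{32}^*=-1-p,
$$
the other interaction functions being zero. A memory window contains at most one event of type 1 and one of type 2. If both are present, with respective lags $y$ and $x$, then $y>x$, because type 1 cannot fire within $A$ after type 2. The intensity of type 3 is as follows.

| Events of types 1 and 2 in the window | $\lambda^{(3)}_{\theta^*}$ |
|---|---|
| none | $1$ |
| type 1 only, at lag $y$ | $1+p(y)$ |
| type 2 only | $0$ |
| both, at lags $y>x$ | $(p(y)-p(x))_+$ |

All intensities are bounded, so $\theta^*$ is regular. By Lemma 9(a), the last entry vanishes for $x\le\delta$. Thus $(0,\delta)$ is silent for $(3,2)$, and all the $q_{u32}$ belong to $\mathcal W$.

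**The limiting error.** By the renewal–reward theorem, for each $\theta$,
$$
D_T(\theta)\to D(\theta):=\mathbb E[R_1D_{R_1}(\theta)]/\mathbb ER_1\quad\text{almost surely}.
$$
By (1) and the total boundedness of $\Omega$, the convergence is uniform on $\Omega$, and $D$ is uniformly continuous there. Let
$$
\Omega_0=\{\theta\in\Omega:h_{32}\in\mathcal W+\mathbb Rr\}.
$$
This set is weakly compact. It is therefore compact for $\varrho$, since weakly convergent sequences in $\mathcal H$ converge uniformly on $[0,A]$.

Suppose that $\theta\in\Omega_0$ and $D(\theta)=0$. In the first cycle, the empty window has positive mean occupation time. The configurations in the second and fourth rows of the table, with no event of type 3, have positive occupation densities. By continuity, $\lambda_\theta^{(3)}=\lambda_{\theta^*}^{(3)}$ on all of these configurations.

The first row gives $\mu_3=1$, and the second gives $g_{31}=p$ on $[0,A]$. With $g=-1-g_{32}\in\mathcal W+\operatorname{span}\{r,1\}$, the fourth gives
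$$
(p(y)-g(x))_+=(p(y)-p(x))_+\qquad\text{for }0\le x\le y\le A.
$$
Taking $y=A$ shows that $g=p$ on $(\delta,A)$, hence on $[\delta,A]$. Taking $y=x$ shows that $g\ge p$. This contradicts Lemma 9(b). Hence $c:=\min_{\Omega_0}D>0$.

**Conclusion.** At $T=R_n$ we have $r_2=N_T^{(2)}r$, so $\Omega\cap\Theta_\parallel^+\subset\Omega_0$. This proves the first assertion. If $\theta^*\in\Omega$, then (2) gives
$$
\Delta_T\ge L(\hat\theta_T)-L(\theta^*)\ge\tfrac12TD_T(\hat\theta_T)-o(T).
$$
It also gives $D_T\to0$ for the minimizers over $\Omega$, since their criterion is at most $L(\theta^*)$.

Finally, let $f\in\mathcal H$ be nonzero and compactly supported, with the right end of its support at $0$. For some $t\in(0,\delta)$ we have $\int_{-t}^0f\ne0$. Then $f(\cdot-t)$ is orthogonal to $\mathcal W$ but not to $r$, so $r\notin\mathcal W$.

Put $\tilde r_T=r_2/N_T^{(2)}$. It tends to $r$, because at most one term of $r_2$ is truncated. For $\theta\in\Omega\cap\Theta_\parallel^+$, we have $h_{32}\in\alpha\tilde r_T+\mathcal W$ for some $\alpha$ with $|\alpha|\operatorname{dist}(\tilde r_T,\mathcal W)\le C$. So $\alpha$ is bounded for large $T$, and $\operatorname{dist}(h_{32},\mathcal W+\mathbb Rr)\to0$ uniformly. Projecting $h_{32}$ gives a point of $\Omega_0$ at vanishing distance from $\theta$. This yields the lower limits. ∎

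### Proof of Proposition 5

Proposition 2 shows that 1 implies 2, and 2 clearly implies 3. Proposition 4 shows that 3 implies 1.

For the spectral criterion, we use Levinson's theorem in the form stated by Bhowmik and Ray (2018, Theorem 1.1). Let $\Psi\ge0$ increase to infinity, and consider the condition $|\hat f(\xi)|=O(e^{-\Psi(\xi)})$ for $\xi>1$. If $\int_1^\infty\Psi(\xi)\xi^{-2}d\xi=\infty$, no nonzero integrable function satisfying it vanishes on an interval. If the integral is finite, some nonzero continuous compactly supported function satisfies it.

If $S$ vanishes beyond some point, the functions of $\mathcal H$ are entire and the logarithmic integral is $-\infty$. Assume now that $S>0$.

For $f\in\mathcal H$, the function $f^2$ is integrable because $S$ is bounded. In the convolution $\hat f*\hat f(\xi)$, one of the two arguments has modulus at least $|\xi|/2$. Cauchy–Schwarz therefore gives $|\widehat{f^2}(\xi)|=O(\sqrt{S(\xi/2)})$. If the logarithmic integral diverges, the theorem with $\Psi(\xi)=\frac12\log(S(0)/S(\xi/2))$ shows that $k$ is quasi-analytic.

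If the integral converges, let $f$ be given by the theorem with $\Psi=\log(S(0)/S)$. The function $f*\bar f$ is real, nonzero and compactly supported, and its Fourier transform is $O(S)$ on $\mathbb R$. It thus belongs to $\mathcal H$, and $k$ is not quasi-analytic. ∎

## D Proof of Proposition 6

For a finite signed measure $\nu$, let $u_\nu=\int k(\cdot,x)\,\nu(dx)$, so that $\langle h,u_\nu\rangle_{\mathcal H}=\int h\,d\nu$. We will construct a bounded density $\nu$ such that
$$
\nu\ge0\text{ on }G,\quad\nu<0\text{ on }(x_-,x_+),\quad\nu=0\text{ elsewhere},\quad\int\nu=0,\quad u_\nu=0\text{ off }G.\tag{7}
$$

This is enough. Since $G$ is silent, $u_\nu$ is orthogonal to every $q_{uj\ell}$. At the horizons considered, $r_\ell$ is a multiple of $r$, and
$$
\langle r,u_\nu\rangle_{\mathcal H}=\int_{\mathbb R}u_\nu=\Big(\int\nu\Big)\int_{\mathbb R} k(x,0)\,dx=0.
$$
Hence $\int\psi\nu=0$ for every $\theta\in\Theta_\parallel^+$, that is, $\int_{x_-}^{x_+}\psi|\nu|=\int_G\psi\nu$. It follows that
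$$
0<\int_{x_-}^{x_+}\psi^*|\nu|\le\|\nu\|_\infty\Big(\int_{x_-}^{x_+}|\psi-\psi^*|+\int_G\psi_+\Big).
$$

To construct $\nu$, put $z=\gamma+i\beta$, $a=|z|$ and $\tau=\pi/\beta$, so that $k(x,y)=\operatorname{Re}e^{-z|x-y|}$. Limits below are taken as $\beta\to\infty$, and $\delta_x$ is the unit mass at $x$.

**Two building blocks.** The positive measure
$$
\nu_0=\delta_0+2\cosh(\gamma\tau)\,\delta_\tau+\delta_{2\tau}
$$
annihilates $e^{zx}$ and $e^{-zx}$. So $u_{\nu_0}$ vanishes off $(0,2\tau)$. The mass of $\nu_0$ tends to $4$.

Let $\phi(dx)=ae^{-ax}\mathbf 1_{x>0}\,dx$. Since $z/(z^2-a^2)=1/(z-\bar z)$ is purely imaginary, direct integration gives
$$
u_\phi(y)=\operatorname{Re}\frac{ae^{-zy}}{a-z}\quad(y\ge0),\qquad u_\phi(y)=\operatorname{Re}\frac{ae^{zy}}{a+z}\quad(y\le0).
$$
Let $y_1=-7\tau/4$ and $y_2=-9\tau/4$. Obtain $y_3$ and $y_4$ by subtracting $2\tau\lfloor w/(2\tau)\rfloor$ from them. We look for real numbers $m_1,\dots,m_4$ such that
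$$
\sum_nm_ne^{zy_n}=\frac a{a-z},\qquad\sum_nm_ne^{-zy_n}=\frac a{a+z}.
$$
Conjugate the second equation and divide both by $e^{i\pi/4}$. The resulting system of four real equations converges to
$$
(m_1-im_2)+e^{\mp\gamma w}(m_3-im_4)=1/\sqrt2 ,
$$
which is invertible. For large $\beta$ there is thus a solution, and it tends to $(1/\sqrt2,0,0,0)$.

Let $\nu_1=\sum_nm_n\delta_{y_n}-\phi$. By construction, $u_{\nu_1}$ vanishes off $(y_4,0)$, where $y_4\to-w$. The mass of $\nu_1$ tends to $1/\sqrt2-1$, which is negative.

**Assembly.** Put $x_0=x_++3w/2$. Translate $\nu_1$ by $x_-$, and subtract $e^{-a(x_0-x_-)}$ times its translate by $x_0$. The two exponential tails cancel beyond $x_0$. Convolve the result with the uniform law on $[-\beta^{-2},0]$, and call it $\nu_2$.

For large $\beta$, $\nu_2$ is a bounded density carried by $[x_--w-o(1),x_0]$. It is negative on $(x_-,x_+)$, and $u_{\nu_2}=0$ off $G$. Its mass tends to $1/\sqrt2-1$. Its negative part on $G$ has mass $o(1)$. Indeed, the negative atoms have vanishing mass, smoothing moves a mass at most $a\beta^{-2}$ across $x_-$, and the remaining tail is exponentially small.

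Add to $\nu_2$ its negative part on the right component of $G$, convolved with $\nu_0$. Add also its negative part on the left component, convolved with the reflection of $\nu_0$. Both additions are nonnegative bounded densities carried by $G$, they have mass $o(1)$, and their functions $u$ vanish off $G$. Since $\nu_0\ge\delta_0$, the new density is nonnegative on $G$. Its total mass is still negative for large $\beta$.

Finally, add the positive multiple of $\mathbf 1_{[x_--w,\,x_--w/2]}*\nu_0$ that makes the total mass zero. The result satisfies (7). ∎
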